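\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{A short proof of the duality between quasi-concave functions and monotone linkage functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quasi-concave set function $F$ determines a monotone linkage function $\pi_F$. Kempner and Levit proved that, among accessible set systems, the chain systems are exactly those on which every such $F$ is recovered by minimizing $\pi_F$ over extreme points.

We give a shorter proof. Given a feasible set $X$, take a largest feasible subset with a higher value of $F$. Any extreme point of $X$ outside this subset attains the required minimum. The argument applies the chain property once and quasi-concavity once, to two sets, and it needs no lemmas.
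\end{abstract}

\section{Preliminaries}

The minimum degree of an induced subgraph is a typical example of a set function that rates a set by its most weakly linked element. The study of such functions goes back to Mullat \cite{Mullat}. On the family of all subsets of a finite set, they are characterized by the inequality $F(A\cup B)\geq\min\{F(A),F(B)\}$, as Malishevski showed \cite{Malishevski}; see also \cite{KMM}. Levit and Kempner carried this correspondence over to truncated antimatroids \cite{LK}. In \cite{KL} they determined the accessible set systems on which it holds. Our subject is the main theorem of that paper, whose terminology we follow.

Throughout, $E$ is a finite set and $\mathcal{F}\subseteq2^{E}$ is a non-empty family, whose members are called \textit{feasible}. We write $\mathcal{F}^{+}$ for the family of non-empty feasible sets, and $X-x$ for $X-\{x\}$.

\begin{definition}
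A \textit{cover} of $S\subseteq E$ is an inclusion-minimal member of the family $\{Z\in\mathcal{F}:S\subseteq Z\}$.
\end{definition}

A feasible set is its own unique cover. Any feasible set $X\supseteq S$ contains a cover of $S$, namely a smallest feasible set between $S$ and $X$.

\begin{example}
\label{ex_cycle}
Let $\mathcal{F}$ consist of $\varnothing$ and the connected vertex sets of the cycle with edges $12,23,34,41$. Then $\{1,3\}$ has two covers, $\{1,2,3\}$ and $\{1,3,4\}$. Covering the first together with $\{4\}$ gives the whole vertex set, which is not a cover of $\{1,3,4\}$. So covers are not unique, and a cover of a union cannot be built by arbitrary pairwise steps.
\end{example}

\begin{definition}
A function $F:\mathcal{F}^{+}\rightarrow\mathbf{R}$ is \textit{quasi-concave} if
\[
F(Z)\geq\min\{F(A),F(B)\}
\]
whenever $A,B\in\mathcal{F}^{+}$ and $Z$ is a cover of $A\cup B$.
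\end{definition}

Assigning a value to a feasible empty set would change nothing, since the only cover of $\varnothing\cup B$ is $B$.

The \textit{extreme points} of a feasible set $X$ are the elements of
\[
ex(X)=\{x\in X:X-x\in\mathcal{F}\}.
\]

\begin{definition}
The set system $(E,\mathcal{F})$

(1) is \textit{accessible} if $ex(X)\neq\varnothing$ for all $X\in\mathcal{F}^{+}$;

(2) has the \textit{chain property} if $ex(X)-A\neq\varnothing$ for all feasible $A\subsetneq X$;

(3) has the \textit{heritage property} if $ex(X)\cap A\subseteq ex(A)$ for all feasible $A\subseteq X$.
\end{definition}

In an accessible system $\varnothing$ is feasible, because extreme points can be deleted one after another until nothing is left.

\section{Main results}

A \textit{monotone linkage function} is a map $\pi:E\times2^{E}\rightarrow\mathbf{R}$ with $\pi(x,X)\leq\pi(x,Y)$ whenever $X\subseteq Y$. With $F:\mathcal{F}^{+}\rightarrow\mathbf{R}$ one associates
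\begin{equation}
\pi_{F}(x,X)=\max\{F(B):B\in\mathcal{F},\ x\in B\subseteq X\},
\label{pi_F}
\end{equation}
where the maximum over an empty family is taken to be the least value of $F$. Enlarging $X$ can only enlarge the family in (\ref{pi_F}), so $\pi_F$ is monotone. On an accessible system, put
\[
G_{F}(X)=\min_{x\in ex(X)}\pi_{F}(x,X),\qquad X\in\mathcal{F}^{+}.
\]

The main theorem says when this construction returns $F$.

\begin{theorem}[{\cite[Theorem 2.5]{KL}}]
\label{T_main}
An accessible set system $(E,\mathcal{F})$ has the chain property if and only if $G_{F}=F$ for every quasi-concave $F:\mathcal{F}^{+}\rightarrow\mathbf{R}$.
\end{theorem}

\begin{proof}
Given $F$ and $X\in\mathcal{F}^{+}$, call a set $B\in\mathcal{F}^{+}$ \textit{better} if $B\subseteq X$ and $F(B)>F(X)$. For $x\in X$, the set $X$ itself competes in (\ref{pi_F}). Hence $\pi_{F}(x,X)\geq F(X)$, with equality exactly when $x$ lies in no better set. That is,
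\begin{equation}
G_{F}(X)=F(X)\iff\text{some }x\in ex(X)\text{ lies in no better set.}
\label{crit}
\end{equation}

Suppose that the chain property holds and $F$ is quasi-concave. Let $A$ be a better set of largest size, or $A=\varnothing$ if there is none. Since $A\subsetneq X$, there is an $x\in ex(X)-A$. If $x$ lay in a better set $B$, then $A$ would be better as well, and a cover of $A\cup B$ inside $X$ would be better by quasi-concavity. This cover contains $A$ and $x$, contrary to the choice of $A$. So $G_{F}(X)=F(X)$ by (\ref{crit}).

Conversely, suppose that $G_F=F$ for every quasi-concave $F$, and let $A\subsetneq X$ be feasible. We need an extreme point of $X$ outside $A$. For $A=\varnothing$, accessibility provides one. Otherwise let $F$ be $1$ at $A$ and $0$ elsewhere. This function is quasi-concave, because the only cover of $A\cup A$ is $A$. The set $A$ is better, so (\ref{crit}) provides the required point.
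\end{proof}

\medskip

The proof in \cite{KL}, like that of \cite[Theorem 2.1]{LK}, obtains the inequality $G_F(X)\leq F(X)$ in three steps:

(a) it selects a maximizer $A^{x}$ in (\ref{pi_F}) for every $x\in ex(X)$;

(b) it applies quasi-concavity to all the sets $A^{x}$ simultaneously;

(c) it proves separately that $X$ is a cover of their union.

\noindent Step (b) needs a version of quasi-concavity for arbitrarily many sets, which \cite{KL} uses without proof. That version is true, but it requires an induction with suitably chosen intermediate covers (compare Example \ref{ex_cycle}). In the proof above, the choice of the single set $A$ replaces all three steps, and both directions come from the same criterion (\ref{crit}).

The $0$--$1$ function in the converse is the one used in \cite{KL}. Passing to a largest set above a threshold is also a familiar device for union-closed families, as with the cores of a graph. The closest instance known to us is due to Eppstein \cite[Theorem 1 and Lemma 8]{Eppstein}, who takes unions of subsets of improved quality in $2^{E}$ to analyze a greedy algorithm for a given linkage function. What we add is that the device works with non-unique covers, and that it turns Theorem \ref{T_main} into a direct application of the definitions.

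The proof also locates the minimum. Its cover argument applies to every $x\in X-A$, so for quasi-concave $F$ the largest better set $A$ contains all the others. Hence
\[
\{x\in X:\pi_{F}(x,X)=F(X)\}=X-A .
\]
The chain property serves only to place an extreme point in this set.

\begin{example}
Let $E$ be the vertex set of a graph, let $\mathcal{F}=2^{E}$, and let $F(X)$ be the minimum degree of the subgraph induced by $X$. In that subgraph, $\pi_{F}(x,X)$ is the core number of $x$, and $A$ is the $(F(X)+1)$-core. The vertices outside $A$ are precisely those whose core number equals the minimum degree.
\end{example}

The other half of the duality starts from a monotone linkage function $\pi$ and forms
\[
F_{\pi}(X)=\min_{x\in ex(X)}\pi(x,X),\qquad X\in\mathcal{F}^{+}.
\]
It is not used in Theorem \ref{T_main}. We include it for completeness, with the arguments of \cite{KL} condensed around one inequality.

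\begin{theorem}[{\cite[Theorems 2.6 and 2.7]{KL}}]
\label{T_heritage}
An accessible set system has the heritage property if and only if $F_{\pi}$ is quasi-concave for every monotone linkage function $\pi$. In this case $\pi_{F_{\pi}}(x,X)\leq\pi(x,X)$ for all $X\in\mathcal{F}^{+}$ and $x\in ex(X)$.
\end{theorem}

\begin{proof}
Assume heritage. If $x\in ex(X)$ and $A$ is feasible with $x\in A\subseteq X$, then $x\in ex(A)$, and so
\begin{equation}
F_{\pi}(A)\leq\pi(x,A)\leq\pi(x,X).
\label{her}
\end{equation}
Maximizing over $A$ gives the last assertion. Now let $X$ be a cover of $A\cup B$, where $A,B\in\mathcal{F}^{+}$. By minimality of $X$, each $x\in ex(X)$ belongs to $A$ or to $B$. Thus (\ref{her}) gives $\pi(x,X)\geq\min\{F_{\pi}(A),F_{\pi}(B)\}$, and minimizing over $x$ proves quasi-concavity.

If heritage fails, take feasible $A\subseteq X$ and $a\in ex(X)\cap A$ with $a\notin ex(A)$. Then $A\neq X$, so $X-a\in\mathcal{F}^{+}$. Let $\pi(x,Y)$ be $0$ for $x=a$ and $1$ otherwise. This function is monotone, and $F_{\pi}(A)=F_{\pi}(X-a)=1$, while $F_{\pi}(X)=0$. Since $X=A\cup(X-a)$, the function $F_{\pi}$ is not quasi-concave.
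\end{proof}

\section{Conclusion}

The subsets of a feasible set $X$ that improve on a quasi-concave function, if there are any, have a greatest member. This member can be any non-empty feasible proper subset of $X$, and the function is recovered at $X$ exactly when some extreme point lies outside it. This explains why the chain property is both necessary and sufficient for the duality.

\end{document}
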